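# A Short Proof that the Strongly Admissible Interpretations of a Finite ADF Form a Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Keshavarzi Zafarghandi, Verbrugge and Verheij defined strong admissibility for finite abstract dialectical frameworks (ADFs). They proved that the strongly admissible interpretations form a lattice whose least element is the trivial interpretation and whose greatest element is the grounded interpretation. We give a short, self-contained proof of this theorem for all finite ADFs, starting from their definition. It uses one lemma: a truth value is strongly justified exactly when it is forced by the values that remain strongly justified after it has been deleted. The same lemma gives a formula for the infimum in the lattice.

## 1 Introduction

Formal argumentation studies which positions can be held when arguments bear on one another. In Dung's abstract argumentation frameworks (AFs) [1], the only relation between arguments is attack. Abstract dialectical frameworks (ADFs) [2, 3] let the status of an argument depend on other arguments through any propositional formula. In both formalisms an admissible position may justify itself in a circle. Strong admissibility excludes such circles.

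For AFs, the notion goes back to the strong defence of Baroni and Giacomin [4]. Caminada [5] and Caminada and Dunne [6] showed that the strongly admissible sets form a lattice with the grounded extension on top. Baumann, Linsbichler and Woltran [7] characterized these sets by a construction in stages.

For finite ADFs, the notion and the lattice theorem are due to Keshavarzi Zafarghandi, Verbrugge and Verheij [8, Theorem 3.21]. Their proof assigns to each justified argument a smallest set of supporting ancestors and a level in that set. It compares these levels with the iterates of the characteristic operator, and then constructs suprema and infima. Altogether it rests on ten intermediate results. The journal version [9] and a study with Dvořák [10] add algorithms and complexity results, based on iterating the characteristic operator inside a given interpretation. To obtain the lattice theorem from such an iterative description, one must first prove that it agrees with the recursive definition.

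The proof given here needs no smallest sets, no levels and no comparison with iterates. The definition in [8] carries along a set of arguments that may not be used again. We observe that forbidding an argument has the same effect as deleting its truth value. View an interpretation $v$ as a set of literals, and let $J(v)$ be its strongly justified part. With $\Gamma$ the characteristic operator, the definition then becomes one equation:

$$J(v)=\{\ell\in v \mid \ell\in\Gamma(J(v\setminus\{\ell\}))\}.$$

The theorem follows from it by one short induction and a maximality argument.

Several ingredients have precedents. Deleting the argument under discussion is how the AF notions of [4, 5] are defined. Obtaining the lattice from closure under unions follows [5, 6, 8]. Our last step, which enlarges a position by something it forces, is modelled on Dung's fundamental lemma [1]; for strongly admissible sets of AFs it appears in [7, Corollary 1]. Our contribution is the equation for ADFs and the short derivation that it permits. No result of [4–10] is used in the proofs.

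Section 2 fixes notation. Section 3 proves the equation and then the lattice theorem. Section 4 concludes.

## 2 Formal Preliminaries

We recall strong defence for AFs, which serves only as motivation, and then the notions for ADFs that the proof needs.

### 2.1 Abstract Argumentation Frameworks

An AF is a pair $(A,R)$, where $R\subseteq A\times A$ is the attack relation on the arguments $A$ [1]. A set $S\subseteq A$ *strongly defends* $a$ if every attacker of $a$ is attacked by a member of $S\setminus\{a\}$ that $S\setminus\{a\}$ strongly defends [4]. This recursion needs no record of the arguments already visited, because it removes them from $S$.

### 2.2 Abstract Dialectical Frameworks

**Definition 2.1** ([2, 3]). An *ADF* is a triple $D=(A,L,C)$. Here $A$ is a finite set of arguments, $L\subseteq A\times A$ is a set of links, and $C$ assigns to each $a\in A$ a propositional formula $\varphi_a$ over its *parents* $\mathit{par}(a)=\{b\mid (b,a)\in L\}$.

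An *interpretation* gives each argument one of the values true, false and undecided. We identify it with the set of literals that contains $a$ for each true argument $a$, and $\neg a$ for each false argument $a$. Thus the interpretations are the sets of literals without a complementary pair, and every subset of an interpretation is an interpretation. The information ordering $\leq_i$ is inclusion, and the *trivial interpretation* $v_{\mathbf u}$ is $\emptyset$.

We call $a$ and $\neg a$ the literals *on* $a$, and say that $v$ *decides* $a$ if it contains one of them. For $P\subseteq A$, the restriction $v|_P$ consists of the literals of $v$ on members of $P$. We abbreviate $v\setminus\{\ell\}$ to $v-\ell$. The formula $\varphi_a^v$ arises from $\varphi_a$ by substituting $\top$ for the arguments true in $v$ and $\bot$ for those false in $v$.

**Definition 2.2** ([2, 3]). The *characteristic operator* of $D$ maps an interpretation $v$ to the interpretation

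$$\Gamma(v)=\{a\mid \varphi_a^v \text{ is a tautology}\}\cup\{\neg a\mid \varphi_a^v\text{ is unsatisfiable}\}.$$

The *grounded interpretation* $\mathit{grd}(D)$ is the least fixed point of $\Gamma$.

Substitution preserves tautologies and unsatisfiable formulas, and $\varphi_a$ mentions only parents of $a$. Hence $\Gamma$ has the following two properties.

- *Monotonicity:* if $v\subseteq w$, then $\Gamma(v)\subseteq\Gamma(w)$.
- *Locality:* a literal on $a$ lies in $\Gamma(v)$ if and only if it lies in $\Gamma(v|_{\mathit{par}(a)})$.

## 3 The Strongly Admissible Semantics by Deletion

Fix an ADF $D$. We first recall Definitions 3.1 and 3.2 of [8]. Following [9], we say "strongly justified" for "strongly acceptable/deniable".

**Definition 3.1.** Let $v$ be an interpretation and let $E\subseteq A$. An argument $a$ is *strongly justified in* $(v,E)$ if $v$ contains a literal $\ell$ on $a$ and there is a set $P\subseteq \mathit{par}(a)\setminus E$ such that

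- $\ell\in\Gamma(v|_P)$, and
- every $p\in P$ is strongly justified in $(v,E\cup\{p\})$.

The recursion terminates because $E$ grows at each call.

**Definition 3.2.** Let $J(v)$ be the set of literals $\ell\in v$ whose argument $a$ is strongly justified in $(v,\{a\})$. The interpretation $v$ is *strongly admissible* if $J(v)=v$.

The condition $\ell\in\Gamma(v|_P)$ is the condition of [8] that $\varphi_a^{v|_P}\equiv\top$ if $a$ is true in $v$, and $\varphi_a^{v|_P}\equiv\bot$ if $a$ is false in $v$. The wording in [8] also names a set $S$ that contains all the sets $P$ chosen. Some $S$ works if and only if $S=A$ works, so we omit this parameter.

Lemma 3.3 eliminates the remaining parameters $E$ and $P$.

**Lemma 3.3 (Deletion).** *For every interpretation $v$ and every $\ell\in v$,*

$$\ell\in J(v)\iff \ell\in\Gamma(J(v-\ell)).$$

*Proof.* Let $a$ be the argument of $\ell$. We first check that, for all $b\neq a$ and all $E\subseteq A$,

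$$b \text{ is strongly justified in } (v,E\cup\{a\})\iff b \text{ is strongly justified in } (v-\ell,E). \tag{1}$$

Use induction on $|A\setminus E|$. On either side a successful set $P$ omits $a$: on the left $a$ is forbidden, and on the right it is undecided. For $P\subseteq\mathit{par}(b)\setminus(E\cup\{a\})$, the interpretations $v$ and $v-\ell$ agree on $P\cup\{b\}$. So the first item of Definition 3.1 is the same on both sides, and the second items are equivalent by the induction hypothesis. This proves (1).

By (1), an argument $p\ne a$ is strongly justified in $(v,\{a,p\})$ exactly when $J(v-\ell)$ decides $p$. Hence $\ell\in J(v)$ if and only if $\ell\in\Gamma(v|_P)$ for some set $P$ of parents of $a$ decided by $J(v-\ell)$. By monotonicity it suffices to test the largest such $P$. For that set $v|_P=J(v-\ell)|_{\mathit{par}(a)}$, and locality gives the claim. ∎

**Example 3.4.** The running example of [8] has $\varphi_a=\top$, $\varphi_b=a\wedge\neg c$, $\varphi_c=\neg b\wedge d$ and $\varphi_d=\bot$. Let $v=\{b,\neg c,\neg d\}$. Since $\neg d\in\Gamma(\emptyset)$, the lemma puts $\neg d$ in both $J(v)$ and $J(\{b,\neg d\})$. Since $\neg c\in\Gamma(\{\neg d\})$, it then puts $\neg c$ in $J(v)$. On the other hand $b\notin\Gamma(\{\neg c,\neg d\})$, so $b\notin J(v)$. Thus $J(v)=\{\neg c,\neg d\}$, and $v$ is not strongly admissible.

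### 3.1 The Lattice of Strongly Admissible Interpretations

We now prove the main theorem of [8].

**Theorem 3.5.** *The strongly admissible interpretations of a finite ADF $D$, ordered by $\leq_i$, form a lattice. Its least element is $v_{\mathbf u}$, its greatest element is $\mathit{grd}(D)$, and its suprema are unions.*

*Proof.* Write $g=\mathit{grd}(D)$.

*Step 1: $J$ is monotone and bounded by $g$.* We show by induction on $|v|$ that, for all interpretations $v$ and $w$,

$$v\subseteq w\ \Longrightarrow\ J(v)\subseteq J(w)\cap g. \tag{2}$$

Let $\ell\in J(v)$. The induction hypothesis gives $J(v-\ell)\subseteq J(w-\ell)\cap g$. By Lemma 3.3 and monotonicity of $\Gamma$,

$$\ell\in\Gamma(J(v-\ell))\subseteq\Gamma(J(w-\ell))\cap\Gamma(g).$$

So $\ell\in J(w)$ by Lemma 3.3, and $\ell\in\Gamma(g)=g$.

*Step 2: the lattice.* Let $w$ be the union of any family of strongly admissible interpretations. By (2), each member $v$ satisfies $v=J(v)\subseteq g$. So $w\subseteq g$, and $w$ is an interpretation. By (2) again, each member satisfies $v=J(v)\subseteq J(w)$, so $J(w)=w$.

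Thus every family has its union as supremum. It also has an infimum, namely the union of its strongly admissible lower bounds. The least element is the empty union $v_{\mathbf u}$. The greatest element is the union $m$ of all strongly admissible interpretations, and $m\subseteq g$.

*Step 3: the greatest element is $g$.* Each $\ell\in m=J(m)$ lies in $\Gamma(J(m-\ell))\subseteq\Gamma(m)$, so $m\subseteq\Gamma(m)$.

Suppose that $\ell\in\Gamma(m)\setminus m$. Then $w=m\cup\{\ell\}$ is an interpretation, being a subset of $\Gamma(m)$. Since $J(w-\ell)=J(m)=m$, Lemma 3.3 gives $\ell\in J(w)$, while (2) gives $m\subseteq J(w)$. So $w$ is strongly admissible and strictly contains $m$, which is impossible.

Hence $\Gamma(m)=m$. As $g$ is the least fixed point and $m\subseteq g$, we conclude that $m=g$. ∎

The theorem does not require an explicit description of infima, but $J$ supplies one. It also identifies the interpretation whose existence is shown in [8, Lemma 3.19].

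**Corollary 3.6.** *For every interpretation $v$ of a finite ADF, $J(v)$ is the greatest strongly admissible interpretation contained in $v$. In particular, the infimum of strongly admissible interpretations $v$ and $w$ is $J(v\cap w)$.*

*Proof.* By (2), every strongly admissible $u\subseteq v$ satisfies $u=J(u)\subseteq J(v)$. It remains to show $J(J(v))=J(v)$, which we do by induction on $|v|$.

Let $\ell\in J(v)$ and put $u=J(v-\ell)$. Then $\ell\in\Gamma(u)$ by Lemma 3.3, and $u\subseteq J(v)-\ell$ by (2). The induction hypothesis and (2) give $u=J(u)\subseteq J(J(v)-\ell)$. Hence $\ell\in\Gamma(J(J(v)-\ell))$, that is, $\ell\in J(J(v))$. ∎

**Example 3.7.** The infimum can be smaller than the intersection. Let $\varphi_a=\varphi_b=\top$ and $\varphi_c=a\vee b$. Both $\{a,c\}$ and $\{b,c\}$ are strongly admissible. Their infimum is $J(\{c\})=\emptyset$, because $c\notin\Gamma(\emptyset)$.

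## 4 Conclusion

For finite ADFs, the definition of strong admissibility reduces to one recursive equation for the operator $J$. The strongly admissible interpretations are the fixed points of $J$, and they are closed under unions. The largest of them cannot be extended by any literal that it forces, which makes it the grounded interpretation.

Once Lemma 3.3 is in place, the proof refers to neither links nor acceptance conditions. It uses only finiteness, the monotonicity of $\Gamma$ and the definition of the grounded interpretation. Infinite frameworks are outside the scope of both [8] and this paper. There the recursion need not terminate, so an extension of the argument would first have to specify which solution of the equation is meant.
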